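# Over-the-Air Federated Learning Anneals Itself on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air (OTA) federated learning (FL), users send analog model updates over a shared channel, and the receiver noise enters the global model. The COTAF algorithm of Sery et al. normalizes the updates by their largest expected energy. Its authors analyzed strongly convex losses. They also observed that on a neural network it beats noise-free local stochastic gradient descent (SGD), by a wider margin when the data are heterogeneous. We ask whether the COTAF precoder performs simulated annealing, and we prove that it does. We consider nondegenerate non-convex losses, a small constant step size, and complete passes over the local data. If the users disagree at the critical points of positive loss, then COTAF leaves every spurious minimum, from any initialization and at any signal-to-noise ratio (SNR). If the data can be fitted exactly, then the expected loss tends to zero, and the temperature in round $r$ settles at $D/\log r$, up to a factor that tends to one as the step size decreases. Here $D$ is Hajek's critical depth, which no participant knows. We determine the resulting loss to the same precision. It is proportional to the SNR and inversely proportional to the users' disagreement at the deepest spurious minimum. Without noise, or without disagreement, the algorithm can stay trapped. Normalizing by the realized energy changes the rate from logarithmic to geometric.

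## I. Introduction

FL trains a common model by repeatedly averaging updates that users compute on their own data [2]. Over a wireless uplink the channel can do the averaging, if all users transmit analog signals at once [3]. The receiver noise is then added to the model. Sery, Shlezinger, Cohen and Eldar [1] control this noise with a time-varying precoder, which amplifies the updates as they shrink. Their algorithm, COTAF, keeps the convergence order of local SGD on strongly convex losses.

The non-convex experiment in [1] shows two effects that this analysis does not cover. COTAF is more accurate than local SGD over error-free links, and the gap widens under heterogeneous data. The authors suggest that gradually decreasing noise helps to avoid local minima. Later non-convex analyses of OTA FL bound the gradient norm, e.g., [4], [5], and so do not distinguish good minima from bad ones. Channel noise has also been used deliberately, through dedicated power control, to leave saddle points in principal component analysis [6] and to sample from a posterior [7]. We know of no global optimality guarantee for COTAF on losses with spurious minima.

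Whether decreasing noise finds a global minimum depends delicately on its schedule. Hajek [8] showed on finite state spaces that the temperature $E/\log r$ succeeds exactly when $E$ is at least the depth $D$ of the deepest spurious minimum. Counterparts for diffusions and noisy gradient recursions appear in [9], [10], [11]. These schedules are prescribed in advance and require a bound on $D$. Other methods let the temperature depend on the current loss [12], [13] or on the local density of the iterate [14]. The COTAF precoder was designed only to meet a power constraint. It makes the temperature a functional of the law of the iterate, so the schedule is an output of the dynamics.

Here we solve this feedback loop, and find that it selects Hajek's critical schedule. To our knowledge this is also new as a statement about annealing. We give four results. The first is global convergence. The second identifies the temperature and the loss, including their constants. The third shows that neither noise nor heterogeneity can be dropped. The fourth shows that the logarithmic rate is caused by the expectation in the precoder. All four concern the discrete algorithm with any number of local steps.

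Section II sets up the model and Section III states the results. Section IV works out an example, and Section V concludes. Proofs are in the appendix. We write $\|\cdot\|$ for the Euclidean or operator norm, and logarithms are natural.

## II. System Model

We describe the learning task, the channel and the local training, and then pose the question.

### A. Federated Learning

Each of $N$ users holds a finite data set. The local loss $f_n(\theta)$, $\theta\in\mathbb R^d$, is the average of the sample losses of user $n$. The goal is to minimize
$$F=\frac1N\sum_{n=1}^N f_n,\qquad F^\star=\min F .$$
We write $\phi_n=\|\nabla f_n\|^2$. At a critical point of $F$ the local gradients sum to zero, so $\max_n\phi_n$ measures how much the users disagree there.

### B. Communication Channel Model

In round $r$, user $n$ transmits $x_r^n\in\mathbb R^d$ subject to $\mathbb E\|x_r^n\|^2\le P$. The server receives
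$$y_r=\sum_{n=1}^N x_r^n+\tilde w_r,\qquad \tilde w_r\sim\mathcal N(0,\sigma_w^2I_d),$$
with independent noise across rounds and $\sigma_w>0$. The downlink is error-free.

### C. Local SGD

User $n$ starts from the global model, $\vartheta_0=\theta_r$, and takes $H$ steps
$$\vartheta_{t+1}=\vartheta_t-\eta\nabla\ell^n_t(\vartheta_t),$$
where $\ell_t^n$ is a mini-batch loss. We assume complete passes over the data, meaning that $\frac1H\sum_{t=0}^{H-1}\ell^n_t=f_n$. The batches may be fixed or reshuffled in an i.i.d. manner across rounds. This is the form of local training in [2], and it includes full-batch steps. Set $\gamma=\eta H$, and write the user's update as $\vartheta_H-\theta_r=-\gamma g_r^n$.

The initial model is independent of the noise and the batches. It is otherwise arbitrary, with $0<\mathbb E[F(\theta_0)]<\infty$.

### D. Problem Formulation

We keep $\eta$ constant, so that any cooling is due to the precoder. We ask whether COTAF reaches the global minimum of a non-convex $F$, which schedule it follows, and how its error depends on the SNR and the heterogeneity.

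## III. Self-Annealing of COTAF

### A. Precoding and Reception

In COTAF [1], user $n$ sends $x_r^n=-\sqrt{\alpha_r}\,\gamma g_r^n$, where
$$\alpha_r=\frac{P}{\max_n\mathbb E\|\gamma g_r^n\|^2}.\tag{1}$$
The server sets $\theta_{r+1}=\theta_r+y_r/(N\sqrt{\alpha_r})$. Equivalently,
$$\theta_{r+1}=\theta_r-\frac\gamma N\sum_{n=1}^N g_r^n+\sqrt{2\gamma T_r}\,\xi_r,\qquad \xi_r\sim\mathcal N(0,I_d),\tag{2}$$
$$T_r=\nu\gamma\max_n\mathbb E\|g_r^n\|^2,\qquad \nu=\frac{\sigma_w^2}{2N^2P}.\tag{3}$$
Equation (2) is a perturbed Langevin step at temperature $T_r$. The expectation in (1) is unconditional, so $(T_r)$ is a deterministic sequence.

### B. Performance Analysis

We use the following assumptions.

- **AS1.** Every sample loss is nonnegative and smooth, with Hessian norm at most $L$. For some $a_0>0$, $\langle\nabla F(\theta),\theta\rangle\ge a_0\|\theta\|^2$ outside a bounded set.
- **AS2.** $F$ is Morse–Bott. That is, its critical set consists of finitely many disjoint compact connected manifolds $\mathcal Z_1,\dots,\mathcal Z_k$, possibly points, and its Hessian is nondegenerate in their normal directions.
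- **AS3.** At every critical point with $F>0$, some user has a nonzero gradient. Critical points with equal loss have equal vectors $(\phi_1,\dots,\phi_N)$.

The first part of AS3 is the heterogeneity condition. The second part holds when all critical points have distinct losses. It also allows ties caused by orthogonal symmetries of the sample losses, such as permutations of neurons.

Let $F_i$ be the loss on $\mathcal Z_i$. Let $\Phi_{ij}$ be the least $u$ for which $\mathcal Z_i$ and $\mathcal Z_j$ lie in one connected component of $\{F\le u\}$. The *depth* of $\mathcal Z_i$ is
$$D_i=\min\{\Phi_{ij}:F_j<F_i\}-F_i .$$
It is infinite for global minima, and zero for saddles and maxima. The other components have finite positive depth, and we call them *traps*. The *critical depth* $D$ is the largest depth of a trap, or zero if there is none.

In the theorems, $\gamma_0$ and $C$ depend on the losses, on $N$, and on upper bounds for $\nu$ and $\mathbb E[F(\theta_0)]$. They do not depend on $H$.

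**Theorem 1.** *Under AS1–AS3, there are $\gamma_0,C>0$ such that, for $\gamma\le\gamma_0$, COTAF satisfies*
$$\limsup_{r\to\infty}\mathbb E[F(\theta_r)]-F^\star\le C\gamma F^\star .$$
*In particular, $\mathbb E[F(\theta_r)]\to0$ when $F^\star=0$.*

*Proof:* See Appendix A.

To identify the schedule we add one assumption.

- **AS4.** $F^\star=0$, there is at least one trap, and all traps of depth $D$ have the same loss $F_\circ$.

Let $\zeta^2>0$ be the value of $\max_n\phi_n$ on these deepest traps.

**Theorem 2.** *Assume AS1–AS4. For every $\delta\in(0,1)$ there is $\gamma_0>0$ such that, for each $\gamma\le\gamma_0$ and all sufficiently large $r$,*
$$T_r\simeq\frac{D}{\log r},\tag{4}$$
$$\Pr\Big(F(\theta_r)\ge \frac{F_\circ}2\Big)\simeq\frac{2N^2P}{\sigma_w^2}\,\frac{D}{\gamma\zeta^2\log r},\qquad 
\mathbb E[F(\theta_r)]\simeq\frac{2N^2P}{\sigma_w^2}\,\frac{DF_\circ}{\gamma\zeta^2\log r}.\tag{5}$$
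*Here $\simeq$ means that the ratio of the two sides lies in $[1-\delta,1+\delta]$.*

*Proof:* See Appendix B.

The intuition is as follows. Near a perfect fit all updates are small. In a trap the updates cancel in the air, but each one still consumes power. If the probability of being trapped is $p$, the temperature is therefore about $\nu\gamma\zeta^2p$. The deepest trap empties at a rate of about $e^{-D/T}$. A temperature above $D/\log r$ empties it and thereby falls. A temperature below $D/\log r$ leaves $p$ unchanged, and so stays constant until $D/\log r$ catches up.

The schedule (4) involves neither the channel nor the split of the data. These only determine how much trapped probability is needed to sustain the critical temperature. Inverting (5) gives the training time.

**Corollary 1.** *Under the conditions of Theorem 2, for all sufficiently small $\varepsilon$, the first round $R_\varepsilon$ with $\mathbb E[F(\theta_r)]\le\varepsilon$ satisfies*
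$$\log R_\varepsilon\simeq\frac{2N^2P}{\sigma_w^2}\,\frac{DF_\circ}{\gamma\zeta^2\varepsilon}.$$

Thus halving the transmit power, or doubling $\zeta^2$, reduces the number of rounds to roughly its square root. The next result shows that both noise and disagreement are needed.

**Theorem 3.** *Assume AS1–AS2 and let $\mathcal Z_j$ be a trap. There are a neighborhood of $\mathcal Z_j$ and $\gamma_0,C>0$ such that the following hold for $\theta_0$ in this neighborhood, $\gamma\le\gamma_0$, and every $r$.*

1. *Over a noise-free channel, $F(\theta_r)\ge F_j$.*
2. *If $f_1=\dots=f_N$ and the steps are full-batch, COTAF satisfies $\Pr(F(\theta_r)\ge F_j)\ge1-C\gamma$.*

*Proof:* See Appendix C.

### C. Extension to Instantaneous Precoding

Suppose the largest realized update energy is known in each round, for example through one scalar report per user. One can then use
$$\alpha_r=\frac{P}{\max_n\|\gamma g_r^n\|^2},\tag{6}$$
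which also meets the power constraint.

**Theorem 4.** *Assume AS1–AS3 and $F^\star=0$. There is $\gamma_0>0$ such that, for each $\gamma\le\gamma_0$, the precoder (6) makes $\mathbb E[F(\theta_r)]$ tend to zero geometrically.*

*Proof:* See Appendix D.

Under (1), the runs that have already succeeded lower the temperature of those still trapped. Under (6), each run stays hot until it succeeds. The latter mechanism is due to Wojtowytsch [12], who proved almost sure geometric convergence for SGD whose noise scales with the loss. Theorem 4 adapts it to the channel and gives convergence in expectation.

### D. Discussion

The signs in (5) agree with both observations in [1]: noise helps, and heterogeneity increases the benefit. The relevant heterogeneity is $\zeta^2$. The usual measure $\Gamma=F^\star-\frac1N\sum_n\min f_n$ is zero under AS4 and does not detect it.

The agreement with that experiment is only qualitative, because our results are asymptotic. Since probabilities are at most one, (5) cannot apply before $\log r$ is about $D/(\nu\gamma\zeta^2)$. The geometric factor in Theorem 4 may also be very close to one.

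We use the exact expectation in (1). An offline noise-free estimate of it, as in the simulations of [1], removes the feedback. Sampling with replacement and partial participation add a second source of noise inside the traps, and we do not cover them.

## IV. Numerical Example

We evaluate the constants of Theorem 2 in a small case. Take $d=1$, $N=2$, and two kinds of samples, with losses $\theta^2/10$ and $2(1-\cos\theta)$. The first kind makes up a fraction $(1+s)/2$ of the data of user 1 and $(1-s)/2$ of the data of user 2. For every skew $s$,
$$F(\theta)=\theta^2/20+1-\cos\theta .$$
The critical points are the global minimum $0$, two maxima near $\pm3.499$, and two traps near $\pm5.679$. Hence $F_\circ\approx1.790$, $D\approx0.759$ and $\zeta\approx1.136\,s$. For $s>0$, AS1–AS4 hold, and
$$T_r\simeq\frac{0.76}{\log r},\qquad \mathbb E[F(\theta_r)]\simeq\frac{8.4\,P}{s^2\sigma_w^2\gamma\log r}.$$
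For $s=0$ with full-batch steps, a run started near a trap remains trapped in each round with probability $1-O(\gamma)$. The objective and the channel are the same in both cases.

## V. Conclusions

The COTAF precoder converts disagreement among users into temperature. This suffices for global optimization of nondegenerate non-convex losses. When the data can be fitted exactly, the temperature follows the critical schedule of simulated annealing without knowledge of the landscape, and the long-run error decreases with more noise and more heterogeneity.

## Appendix

Constants $c,C>0$ may change from line to line and may depend on auxiliary parameters already fixed. Unless stated otherwise, they do not depend on $\gamma$, $H$, the round or the temperature. All claims are for sufficiently small $\gamma$. We write $\mathcal E_r=\mathbb E[F(\theta_r)]$.

### A. Proof of Theorem 1

We first study (2) at a nearly constant temperature. Lemmas A.1–A.4 are metastability estimates in the style of Freidlin and Wentzell [15, Ch. 6]. We prove them because our chain is neither reversible nor time-homogeneous. The main difficulty is then that $T_r$ need not be monotone. Lemmas A.5–A.7 show that every appreciable change of $T_r$, up or down, costs a fixed fraction of the expected loss.

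**Basic estimates.** A nonnegative function $\Psi$ with Lipschitz gradient satisfies $\|\nabla\Psi\|^2\le C\Psi$. Put $\bar g=\frac1H\sum_t\|\nabla\ell_t^n(\theta_r)\|$ and $b=\max_t\|\vartheta_t-\theta_r\|$. Then $b\le\gamma(\bar g+Lb)$, and so
$$\|g_r^n-\nabla f_n(\theta_r)\|\le Lb\le2L\gamma\bar g\le C\gamma\sqrt{F(\theta_r)}.\tag{A.1}$$

By AS1, $F$ and $\|\nabla F\|^2$ are comparable to $\|\theta\|^2$ at infinity. By AS2, near a component $\mathcal Z_i$ of local minima, the functions $F-F_i$, $\|\nabla F\|^2$ and $\operatorname{dist}(\cdot,\mathcal Z_i)^2$ are comparable, and the gradient flow contracts the distance exponentially. Hence
$$\|\nabla F\|^2\ge cF\quad\text{outside any fixed neighborhood of }\textstyle\bigcup_{F_i>0}\mathcal Z_i.\tag{A.2}$$

Together with AS3 and $\max_n\phi_n\ge\|\nabla F\|^2$, this gives $cF\le\max_n\phi_n\le CF$. Since $\max_n\mathbb E\phi_n\ge\frac1N\mathbb E\max_n\phi_n$, we obtain
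$$\Big|\frac{T_r}{\nu\gamma}-\max_n\mathbb E\phi_n(\theta_r)\Big|\le C\gamma\mathcal E_r,\qquad c_0\mathcal E_r\le\frac{T_r}{\nu\gamma}\le C_0\mathcal E_r.\tag{A.3}$$
Thus $\mathbb E\|\theta_{r+1}-\theta_r\|^2\le C\gamma^2\mathcal E_r$. The functions $\nabla f_n$ and $\sqrt F$ are Lipschitz, so Minkowski's inequality and (A.3) yield
$$|\log(T_{r+1}/T_r)|\le C\gamma.\tag{A.4}$$

Let $\Psi$ have a Lipschitz gradient, with $0\le\Psi\le CF$. For any deterministic temperatures in (2), Taylor's formula and (A.1) give
$$\mathbb E[\Psi(\theta_{r+1})\mid\theta_r=x]\le\Psi(x)-\gamma\langle\nabla\Psi(x),\nabla F(x)\rangle+C\gamma\big(\gamma F(x)+T_r\big).\tag{A.5}$$
If also $\langle\nabla\Psi,\nabla F\rangle\ge c\Psi$ outside a bounded set $A$, then
$$\mathbb E\Psi(\theta_{r+1})\le(1-c\gamma)\mathbb E\Psi(\theta_r)+C\gamma\big(\gamma\mathbb EF(\theta_r)+T_r+\Pr(\theta_r\in A)\big).\tag{A.6}$$

**Barriers.** Choose $\Delta>0$ no larger than any nonzero difference between two critical values, or between two elements of $\{0\}\cup\{D_i:D_i<\infty\}$. Fix $0<h\le\Delta/5$ and put $\kappa=h/(8k)$. We have
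$$\Phi_{aj}-F_a\ge\begin{cases}D_j+\Delta,&F_a<F_j,\\ D_a,&F_a>F_j,\ \text{ or }\ F_a=F_j\text{ and }D_a>D_j.\end{cases}\tag{A.7}$$
For unequal losses this follows from the definition of depth. For equal losses, use $F_a+D_a\le\max(\Phi_{aj},F_j+D_j)$.

The *action* of a path is $I(\varphi)=\frac14\int\|\dot\varphi+\nabla F(\varphi)\|^2dt$. Let $V(x,y)$ be its infimum over paths from $x$ to $y$ of any duration. The function $V$ obeys the triangle inequality. It is continuous, as short segments traversed at unit speed have small action. It vanishes between points of one $\mathcal Z_i$, by slow motion along $\mathcal Z_i$. So $V_{ij}=V(\mathcal Z_i,\mathcal Z_j)$ is well defined.

The action of a path exceeds that of its reversal by the increment of $F$. Therefore
$$F(x)+V(x,y)=F(y)+V(y,x),\tag{A.8}$$
and $S_{ij}=F_i+V_{ij}$ is symmetric.

**Lemma A.1.** *For $i\ne j$, $\Phi_{ij}$ is the minimum of $\max_mS_{a_ma_{m+1}}$ over finite chains of indices $(a_m)$ from $i$ to $j$.*

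*Proof.* A path has action at least $\max_tF(\varphi_t)-F(\varphi_0)$. Hence $S_{ab}\ge\Phi_{ab}$, which gives one inequality.

For the other, let $\mathcal C$ be the component of $\{F\le\Phi_{ij}\}$ containing $\mathcal Z_i$ and $\mathcal Z_j$. Every gradient trajectory accumulates at a critical point, so the closed sets $\mathcal B_a=\{x\in\mathcal C:V(x,\mathcal Z_a)=0\}$ cover $\mathcal C$. By connectedness, a chain of intersecting sets joins $\mathcal B_i$ to $\mathcal B_j$. If $x\in\mathcal B_a\cap\mathcal B_b$, then (A.8) gives $S_{ab}\le F_a+V(\mathcal Z_a,x)=F(x)\le\Phi_{ij}$. ∎

**Steady schedules.** Let $U_i$ be the open $\rho$-neighborhood of $\mathcal Z_i$, and $U=\bigcup_iU_i$. We take $\rho$ so small that the closures are disjoint and the local consequences of AS2 hold on them.

Call a deterministic sequence $(T_r)$ *steady at $T$* if $T\le\sqrt\gamma$ and $|\log(T_r/T)|\le3\epsilon$ for all $r$. The parameters $\rho$ and $\epsilon\le1$ are fixed in Lemma A.2. In Lemmas A.2–A.5, recursion (2) is driven by an arbitrary steady schedule, and $\Pr_x$ denotes a start at $x$. Shifts of a steady schedule are steady, so these lemmas also apply from stopping times. Note that $1/\gamma\le T^{-2}$.

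By (A.2) and (A.5), the conditional mean of $F(\theta_{r+1})$ is at most $(1-c\gamma)F(\theta_r)+C\gamma1_U(\theta_r)$. Also, $F\ge c$ outside $U$. So if the initial mean loss is bounded, it stays bounded, and for all $r$ and $w$,
$$\Pr(\theta_r,\dots,\theta_{r+w}\notin U)\le Ce^{-c\gamma w}.\tag{A.9}$$

We use the following theorem [15, Ch. 4, Thm. 1.1]. Let $dX_t=-\nabla F(X_t)dt+\sqrt{2T}\,dB_t$ with $X_0=x$, on a fixed time interval with the uniform metric. Fix $\rho',\kappa',M>0$. For all small $T$, uniformly in $x$, in paths $\varphi$ from $x$ with $I(\varphi)\le M$, and in $0\le u\le M$,
$$\Pr(\|X-\varphi\|_\infty<\rho')\ge e^{-(I(\varphi)+\kappa')/T},\qquad \Pr\big(\operatorname{dist}(X,\{I\le u\})\ge\rho'\big)\le e^{-(u-\kappa')/T}.\tag{A.10}$$
Here $\{I\le u\}$ consists of paths starting at $x$.

**Lemma A.2.** *There are $\rho,t_1>0$ such that the following holds for every sufficiently small $\epsilon$. Let $\tau$ be the first round $r\ge t_1/\gamma$ with $\theta_r\in U$. Then for $x\in U_i$,*
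$$e^{-(V_{ij}+\kappa)/T}\le\Pr\nolimits_x(\theta_\tau\in U_j)\le\Pr\nolimits_x(\theta_r\in U_j\text{ for some }r\le\tau)\le e^{-(V_{ij}-\kappa)/T}.$$

*Proof.* Choose $\rho$ so that $|V(x,y)-V_{ij}|\le\kappa/4$ when $x$ and $y$ are within $2\rho$ of $\mathcal Z_i$ and $\mathcal Z_j$. Resting at a critical point costs no action. By compactness, there is thus $t_1$ such that every $x\in U_i$ is joined to $\mathcal Z_j$ in time $t_1$ with action at most $V_{ij}+\kappa/2$.

Put $M=\max V_{ij}+\kappa+1$. We have $I(\varphi)\ge\frac14\int\|\nabla F(\varphi)\|^2dt-\frac12F(\varphi_0)$. Hence there is $t_2>t_1$ such that any path from $U$ staying $\rho/2$ away from the critical set during $[t_1,t_2]$ has action above $M$.

Couple the chain with $X$ through $\sqrt\gamma\,\xi_r=B_{(r+1)\gamma}-B_{r\gamma}$. On $[0,t_2+1]$, consider:

- the supremum of $\|\sqrt{2T}B_t\|$;
- the largest oscillation of $\sqrt{2T}B$ over a grid interval;
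- the maximum of $\|\sum_{r'<r}(\sqrt{2T_{r'}}-\sqrt{2T})\sqrt\gamma\,\xi_{r'}\|$.

By the Gaussian maximal inequality, these exceed $u$ with probabilities at most $Ce^{-cu^2/T}$, $C\gamma^{-1}e^{-cu^2/(\gamma T)}$ and $Ce^{-cu^2/(\epsilon^2T)}$, respectively. Suppose the first is at most $K$ and the others are at most $u\le1$. Then (A.1) and Gronwall's inequality bound both processes by some $C_K$, and their distance by $C_K(u+\gamma)$. Choose $K$ large, then $u$ small, then $\epsilon$ and $\gamma$ small. Except with probability $e^{-M/T}$,
$$\|\theta_{\lceil t/\gamma\rceil}-X_t\|\le\rho/4\quad\text{for all }t\le t_2 .$$

Apply (A.10) with $\rho'=\rho/4$ and $\kappa'=\kappa/4$. The lower bound follows by tracking the path chosen above. For the upper bound, suppose the coupling holds and $U_j$ is visited by round $\tau$. Every path from $x$ within $\rho/4$ of $X$ then either comes within $2\rho$ of $\mathcal Z_j$, or stays $\rho/2$ away from the critical set during $[t_1,t_2]$. Its action is at least $V_{ij}-\kappa/4$ in both cases. Use (A.10) at level $V_{ij}-\kappa/2$. If this level is negative, the claimed bound is trivial. ∎

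**Lemma A.3.** *Let $x\in U_i$. Each of the following events has $\Pr_x$-probability at most $e^{-h/(2T)}$.*

1. *For a given $j\ne i$: $U_j$ is visited by round $e^{(\Phi_{ij}-F_i-h)/T}$.*
2. *If $D_i<\infty$: no $U_j$ with $F_j<F_i$ is visited by round $e^{(D_i+h)/T}$.*

*Proof.* Iterating $\tau$ divides time into blocks. By (A.9), each block has conditional mean length at most $C/\gamma$. Let $J_m$ be the index of the neighborhood in which block $m$ starts, so that $J_0=i$.

Let $\bar m\ge1$ be a stopping index with finite mean. Let $v_a$ be the expected number of $m<\bar m$ with $J_m=a$, and let $v_{ab}$ count those that also have $J_{m+1}=b$. With $u_a=v_ae^{F_a/T}$, Lemma A.2 gives
$$u_ae^{-(S_{ab}+\kappa)/T}\le v_{ab}\le u_ae^{-(S_{ab}-\kappa)/T}.$$

Put $\Lambda=2e^{2\kappa/T}$. Build a set $\mathcal A$ by starting from a maximizer of $u$ and adding $b$ whenever $u_b\ge u_a/\Lambda$ for some $a\in\mathcal A$. Then $u_a\ge\Lambda^{-k}\max u$ on $\mathcal A$. By the symmetry of $S$, $v_{ba}\le v_{ab}/2$ for $a\in\mathcal A$ and $b\notin\mathcal A$. Exits from $\mathcal A$ outnumber entries by at most $1_{\{i\in\mathcal A\}}$, so
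$$\sum_{a\in\mathcal A,\,b\notin\mathcal A}v_{ab}\le2\cdot1_{\{i\in\mathcal A\}}.\tag{A.11}$$
If $i\notin\mathcal A$, the left side would be positive. Hence $i\in\mathcal A$.

For part 1, take $\bar m=\lfloor e^{(\Phi_{ij}-F_i-h)/T}\rfloor$; the claim is trivial if this is zero. Then $\max u\le\Lambda^k\bar me^{F_i/T}$. By Lemma A.1, the event requires one of the first $\bar m$ blocks to start in some $U_a$ and visit some $U_b$ with $S_{ab}\ge\Phi_{ij}$. The expected number of such blocks is at most $k^2\Lambda^ke^{(\kappa-h)/T}$.

For part 2, let $\bar m$ be the first $m$ with $F_{J_m}<F_i$. Its mean is finite by Lemma A.2. Indices of lower loss have $u_a=0$ and lie outside $\mathcal A$. Lemma A.1 therefore gives $a\in\mathcal A$ and $b\notin\mathcal A$ with $S_{ab}\le F_i+D_i$. By (A.11), $\max u\le2\Lambda^ke^{(F_i+D_i+\kappa)/T}$. So $\mathbb E\bar m=\sum_av_a\le2k\Lambda^ke^{(D_i+\kappa)/T}$. Markov's inequality bounds the probability by $CT^{-2}\Lambda^ke^{(\kappa-h)/T}$.

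Both claims follow, since $\Lambda^ke^{\kappa/T}\le2^ke^{3h/(8T)}$. ∎

**Lemma A.4.** *We have $\Pr(\theta_r\in U_j)\le T$ in each of the following cases.*

1. *The chain starts in $U_i$ with $F_i<F_j$, and $r$ is arbitrary.*
2. *The initial mean loss is at most $\mathcal E_0$, and $r\ge e^{(D_j+2h)/T}$.*

*Proof.* In both cases $D_j<\infty$. Put $w=\lceil T^{-4}\rceil$ and $s_j=w+\lceil e^{(D_j+h)/T}\rceil$, so that $s_j\le e^{(D_j+\Delta-h)/T}$. Let $r\ge s_j$. By (A.9), the chain visits $U$ during $[r-s_j,r-s_j+w]$, except with probability $e^{-h/(2T)}$. Let $U_a$ be the first neighborhood it visits there.

- If $F_a<F_j$, or if $F_a\ge F_j$ and $D_a>D_j$, then (A.7) gives $\Phi_{aj}-F_a\ge D_j+\Delta$. By Lemma A.3(1), $U_j$ is then reached by round $r$ with probability at most $e^{-h/(2T)}$.
- If $F_a=F_j$ and $D_a\le D_j$, then Lemma A.3(2) brings the chain to a lower component by round $r$, except with probability $e^{-h/(2T)}$. The previous case applies from there.

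Consequently,
$$\Pr(\theta_r\in U_j)\le3e^{-h/(2T)}+\sum_{a:\,F_a>F_j,\ D_a\le D_j}\ \sum_{r'=r-s_j}^{r-s_j+w}\Pr(\theta_{r'}\in U_a).$$
Iterate this inequality. The loss increases each time, so there are at most $k$ iterations. In case 2 every iteration is allowed, since $s_a\le s_j$ and $r\ge ks_j$. In case 1, a term with $r'<s_a$, including the initial term, is at most $e^{-h/(2T)}$ by (A.7) and Lemma A.3(1) applied from round zero. The total is at most $Cw^ke^{-h/(2T)}\le T$. ∎

**Functions whose mean cannot grow.**

**Lemma A.5.** *Let $W$ have a Lipschitz gradient, with $cF\le W\le CF$ and $\langle\nabla W,\nabla F\rangle\ge\|\nabla F\|^2$. Suppose $W(z)\le W(z')$ for all critical points with $F(z)\le F(z')$. Fix $\omega>0$. Then for all $x$ and $r$,*
$$\mathbb E_xW(\theta_r)\le(1+\omega)W(x)+CT.$$

*Proof.* First let $x\in U_i$ with $F_i=0$. Apply (A.6) to $W$, with $A=\bigcup_{F_j>0}U_j$. By Lemma A.4(1), $\mathbb EW(\theta_{r+1})\le(1-c\gamma)\mathbb EW(\theta_r)+C\gamma T$, which suffices.

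Next let $F_i>0$, and let $W_i>0$ be the value of $W$ on $\mathcal Z_i$. For small $\omega'>0$, take $x$ in $U_i'=U_i\cap\{|W-W_i|<\omega'\}$. Define
$$\Psi=\chi(W-W_i-\omega'),\qquad \chi(u)=\int_0^u\min\{1,\max(0,v/\omega')\}\,dv.$$
Then $\nabla\Psi$ is Lipschitz, $\Psi(x)=0$, and $W\le\Psi+W_i+2\omega'$. Moreover, $\Psi$ vanishes near every $\mathcal Z_j$ with $F_j\le F_i$. Since $\chi(u)\le u\chi'(u)$, (A.2) gives $\langle\nabla\Psi,\nabla F\rangle\ge c\Psi$ outside $\bigcup_{F_j>F_i}U_j$.

Now (A.6), Lemma A.4(1) and $F\le C(1+\Psi)$ yield $\mathbb E_x\Psi(\theta_r)\le C(\gamma+T)\le\omega'$. Hence $\mathbb E_xW(\theta_r)\le W(x)+4\omega'$, which is at most $(1+\omega)W(x)$ for small $\omega'$.

Finally let $x$ be arbitrary. By (A.2) and (A.5), for a suitable $C_1$, $W(\theta_r)$ is a supermartingale until the chain enters $\{F\le C_1T\}\cup\bigcup_{F_i>0}U_i'$. The first two cases cover every point of this set. Optional stopping and the strong Markov property finish the proof. ∎

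**Lemma A.6.** *For every $\omega_1>0$ there is $\psi_n$ with Lipschitz gradient such that $|\psi_n-\phi_n|\le\omega_1F$, $\|\nabla\psi_n\|\le C\|\nabla F\|$, and $\psi_n=\phi_n$ on the critical set.*

*Proof.* Put $\varrho=\sqrt F$. On $\{F>0\}$ we have $\|\nabla\varrho\|\le C$, $\|\nabla^2\varrho\|\le C/\varrho$ and $\|\nabla\phi_n\|\le C\varrho$. For a smooth probability density $\pi$ supported in the unit ball, let $\Xi(\theta,u)=\int\phi_n(\theta+uv)\pi(v)\,dv$.

At $u=\omega'\varrho(\theta)$ with $\omega'\le1$, we have $|\Xi-\phi_n|\le C\omega'F$. The first derivatives of $\Xi$ there are $O(\varrho)$. Its second derivatives are $O(\varrho/u)$, by moving one derivative onto $\pi$. So $\Xi(\theta,\omega'\varrho(\theta))$ is $O(F)$, has gradient $O(\varrho)$, and has a bounded Hessian on $\{F>0\}$. Its gradient is therefore Lipschitz on $\mathbb R^d$.

Take $\omega'$ small. With a smooth cutoff, replace this function by the constant $\phi_n(\mathcal Z_i)$ in a small neighborhood of each $\mathcal Z_i$ with $F_i>0$. The gradient bound follows from (A.2). ∎

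**Closing the loop.** We return to the temperatures (3). Set $r_0=0$, and let $r_{m+1}$ be the first $r>r_m$ with $|\log(T_r/T_{r_m})|>\epsilon$. Call $[r_m,r_{m+1}]$ *stage $m$*, and let $R_m=r_{m+1}-r_m$ be its length.

If $\mathcal E_{r_m}\le\mathcal E_0$, then $T_{r_m}\le C\gamma\le\sqrt\gamma$. By (A.4), the schedule over stages $m$ and $m+1$, continued by a constant, is then steady at $T_{r_m}$.

**Lemma A.7.** *There is $q\in(0,1)$, independent of $\gamma$, such that $\mathcal E_{r_{m+1}}\le(1-q)\mathcal E_{r_m}$ for every finite stage.*

*Proof.* By induction we may assume $\mathcal E_{r_m}\le\mathcal E_0$. Write $r=r_m$ and $r'=r_{m+1}$. Take $\psi_n$ from Lemma A.6. For large $K$, both functions $KF\pm\psi_n$ are at most $2KF$ and satisfy the conditions of Lemma A.5. The ordering condition uses the gap $\Delta$ for unequal losses and AS3 for equal ones. Applying the lemma to both signs gives
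$$|\mathbb E\psi_n(\theta_{r'})-\mathbb E\psi_n(\theta_r)|\le K(\mathcal E_r-\mathcal E_{r'})+(2K\omega+C\gamma)\mathcal E_r.$$
Since $|T_{r'}-T_r|\ge\epsilon T_r/2$, (A.3) implies
$$\tfrac12c_0\epsilon\,\mathcal E_r\le K(\mathcal E_r-\mathcal E_{r'})+(2K\omega+C\gamma)\mathcal E_r+\omega_1(\mathcal E_r+\mathcal E_{r'}).$$
Also $\mathcal E_{r'}\le e^3(C_0/c_0)\mathcal E_r$. Choose $\omega_1$, then $K$, then $\omega$, then $\gamma$, so that the last two terms total at most $\frac14c_0\epsilon\,\mathcal E_r$. The claim holds with $q=c_0\epsilon/(4K)$. ∎

To finish, put $T=T_{r_m}$ and apply (A.6) to $F-F^\star$, with $A=\bigcup_{F_j>F^\star}U_j$. By Lemma A.4(2), once stage $m$ has lasted $e^{(D+2h)/T}$ rounds, its remaining rounds satisfy
$$\mathcal E_{r+1}-F^\star\le(1-c\gamma)(\mathcal E_r-F^\star)+C\gamma^2\mathcal E_r.\tag{A.12}$$

If $F^\star>0$, Lemma A.7 allows only finitely many finite stages. The last stage is infinite, and (A.12) proves the theorem.

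If $F^\star=0$, then (A.12) is a geometric decay. By (A.3), it ends the stage within $C/\gamma$ further rounds. Hence
$$R_m\le e^{(D+3h)/T_{r_m}}.\tag{A.13}$$
All stages are finite, so $\mathcal E_r\to0$ by Lemma A.7 and (A.3). ∎

### B. Proof of Theorem 2

Call stage $m$ *long* if $R_m\ge e^{(D-2h)/T_{r_m}}$. We show that some stage is long, and that every later stage is long and ends with a drop in temperature.

Let $U_\circ$ be the union of the neighborhoods of the deepest traps, $U_\star$ that of the global minima, and $A$ that of all other components. Choose $u>0$ with $F\ge F_\circ+2u$ on $\partial U_\circ$. Let $\beta$ be smooth and nonincreasing, with $\beta(F_\circ)=1$ and $\beta=0$ beyond $F_\circ+u$. Define
$$G=F-F_\circ\,\beta(F)1_{U_\circ}.$$
Then $0\le G\le F\le G+F_\circ$. On $U_\circ$, $G$ is comparable to the squared distance from the traps. Outside $A$, we have $\langle\nabla G,\nabla F\rangle\ge\|\nabla F\|^2\ge cG$. So (A.6) applies to $G$. Let $p_r=\Pr(\theta_r\in U_\circ)$.

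**Some stage is long.** Suppose none is. Consider a stage of length $R$, started from $x\in U_\circ$, and count rounds from its start. By Lemma A.4(1), each neighborhood of higher loss has probability at most $T$ in every round. By (A.7) and Lemma A.3(1), the same holds throughout the stage for all other neighborhoods outside $U_\circ$. Since $T\le C\gamma$, (A.6) gives $\mathbb E_xG(\theta_R)\le Ce^{-c\gamma R}+C\gamma$. As $G\ge c$ outside $U_\circ\cup U_\star$,
$$\Pr\nolimits_x(\theta_R\notin U_\circ)\le Ce^{-c\gamma R}+C\gamma.$$
This is at most $q/2$ when $\gamma R\ge t_3$, for a suitable constant $t_3$.

If $\gamma R<t_3$, note that $\gamma R\ge c\epsilon$ by (A.4). At time $\gamma R$, the gradient flow from $x$ lies inside $U_\circ$, at a distance from $\partial U_\circ$ that is bounded below. By (A.1) and Gronwall's inequality, its mean squared distance from $\theta_R$ is $O(\gamma)$. So the probability is again at most $q/2$.

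Thus $p_{r_{m+1}}\ge(1-q/2)p_{r_m}$ for all $m$. Also $p_{r_1}>0$, because the noise is Gaussian. This contradicts $F_\circ p_{r_m}\le\mathcal E_{r_m}\le(1-q)^m\mathcal E_0$.

**The law after a long stage.** Let stage $m$ be long, and put $T=T_{r_m}$. The components in $A$ have depth at most $D-5h$. By Lemma A.4(2), $\Pr(\theta_r\in A)\le kT$ from round $r_m+e^{(D-3h)/T}$ to round $r_{m+2}$. At least $T^{-4}\ge\gamma^{-2}$ of these rounds precede $r_{m+1}$. Hence (A.6) and (A.3) give
$$\mathbb EG(\theta_r)\le C\gamma\mathcal E_r\quad\text{throughout stage }m+1.\tag{B.1}$$

Let $\phi_n^\circ$ be the value of $\phi_n$ on the deepest traps. Checking inside and outside $U_\circ$ separately shows that
$$|F-F_\circ1_{U_\circ}|+|\phi_n-\phi_n^\circ1_{U_\circ}|+|1_{\{F\ge F_\circ/2\}}-1_{U_\circ}|\le C\sqrt{FG}.$$
By the Cauchy–Schwarz inequality, (B.1) and (A.3), throughout stage $m+1$,
$$\frac{\mathcal E_r}{F_\circ},\qquad \frac{T_r}{\nu\gamma\zeta^2},\qquad \Pr\Big(F(\theta_r)\ge\frac{F_\circ}2\Big)\qquad\text{all equal }\big(1+O(\sqrt\gamma)\big)p_r.\tag{B.2}$$

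**The next stage is long.** The expected loss falls over stage $m+1$, by Lemma A.7. So (B.2) rules out a rise of the temperature by the factor $e^\epsilon$. Therefore
$$T_{r_{m+2}}\le e^{-\epsilon}T_{r_{m+1}},\qquad p_{r_{m+2}}\le e^{-\epsilon/2}p_{r_{m+1}}.\tag{B.3}$$
Suppose stage $m+1$ is not long. By Lemma A.3(1), a chain in $U_\circ$ at its start reaches $U_\star$ during it with probability at most $C\gamma$. With (B.1) and (B.2), this gives
$$p_{r_{m+2}}\ge(1-C\gamma)p_{r_{m+1}}-C\gamma p_{r_{m+2}},$$
which contradicts (B.3).

**The schedule.** By induction, all late stages are long and satisfy (B.2) and (B.3). For large $m$ and $r_m\le r\le r_{m+1}$, (A.13) then gives
$$e^{(D-2h)/T_{r_{m-1}}}\le r\le r_*+m\,e^{(D+3h)/T_{r_m}},$$
where $r_*$ does not depend on $m$. By (B.3), $T_{r_m}\log m\to0$. Hence
$$e^{-3\epsilon}(D-2h)\le\liminf_rT_r\log r\le\limsup_rT_r\log r\le e^{3\epsilon}(D+3h).$$
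Choosing $h$, then $\epsilon$, then $\gamma_0$ small proves (4). Equation (5) follows from (B.2). ∎

### C. Proof of Theorem 3

Choose $u>0$ with $F\ge F_j+2u$ on $\partial U_j$, and start in $U_j\cap\{F<F_j+u/2\}$.

Without noise, (A.1) and Taylor's formula give $F(\theta_{r+1})-F_j\le(1-c\gamma)(F(\theta_r)-F_j)+C\gamma^2$ for $\theta_r\in U_j$. Each step has length $O(\gamma)$. So the compact set $U_j\cap\{F\le F_j+u\}$ is invariant, which proves part 1.

For part 2, (A.1) gives $\|g_r^n-\nabla F(\theta_r)\|\le2L\gamma\|\nabla F(\theta_r)\|$. Put $a_r=\mathbb E\|\nabla F(\theta_r)\|^2$. Then $T_r\le C\gamma a_r$ and $\mathcal E_{r+1}\le\mathcal E_r-\gamma a_r/2$, so $\gamma\sum_ra_r\le2\mathcal E_0$.

Let $\Psi=1$ outside $U_j$. On $U_j$, let $\Psi$ be a smooth nondecreasing function of $F$ that equals $0$ below $F_j+u/2$ and $1$ above $F_j+u$. Then $\langle\nabla\Psi,\nabla F\rangle\ge0$ and $\|\nabla\Psi\|\le C\|\nabla F\|$. Taylor's formula gives $\mathbb E\Psi(\theta_{r+1})\le\mathbb E\Psi(\theta_r)+C\gamma^2a_r$. Summing, $\Pr(\theta_r\notin U_j)\le\mathbb E\Psi(\theta_r)\le C\gamma$. ∎

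### D. Proof of Theorem 4

Under (6), $(\theta_r)$ is a time-homogeneous Markov chain. Its temperature is independent of $\xi_r$ and lies between $c\nu\gamma F(\theta_r)$ and $C\nu\gamma F(\theta_r)$. Let $A=\bigcup_{F_j>0}U_j$. As in (A.5),
$$\mathbb E[F(\theta_{r+1})\mid\theta_r=x]\le\lambda F(x)+C1_A(x),\qquad\lambda=1-c\gamma.\tag{D.1}$$
If $A$ is empty we are done. Otherwise let $a=\inf_AF>0$. From here on, constants may depend on $\gamma$ and $\nu$.

Let $\tau$ be the hitting time of $A$. The process $\lambda^{-r}F(\theta_r)$, stopped at $\tau$, is a supermartingale. So $\mathbb E_x[\lambda^{-\tau};\tau<\infty]\le F(x)/a$. The return time $\tau^+\ge1$ thus satisfies $\mathbb E_x[\lambda^{-\tau^+};\tau^+<\infty]\le C$ for $x\in A$.

From $A$, one Gaussian step reaches $\{F<a/2\}$ with probability bounded below. From there, the chain never returns with probability at least $1/2$. Hence $\Pr_x(\tau^+<\infty)\le1-c$ on $A$. For small $s\in(0,1)$, Hölder's inequality gives
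$$\sup_{x\in A}\mathbb E_x[\lambda^{-s\tau^+};\tau^+<\infty]\le C^s(1-c)^{1-s}<1.$$
Summing over successive visits to $A$ shows that $\sum_r\lambda^{-sr}\Pr(\theta_r\in A)<\infty$. Substituting in (D.1) yields $\mathcal E_r\le C\lambda^{sr}$. ∎
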